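# Minimax Adaptive Tracking for Time-Varying Plants Based on Recurrent Finite Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**: A discrete-time single-input single-output plant has to follow a bounded reference given in advance. Its unknown parameters move in a known compact convex set of coprime models without zeros on the unit circle. Their $j$-th differences are at most $\varepsilon^j$ for $j\le r$ and the disturbance is at most $d$, where $\varepsilon$ and $d$ are known and small. For $d\ge\varepsilon^r$ and *every individual reference*, we determine, up to a constant factor, the least asymptotic peak error that a deterministic controller can guarantee. It is attained by certainty equivalence interrupted by probes of fixed length, with one tuning parameter. The worst reference is treated for $d<\varepsilon^r$ as well, provided the parameter set has interior points. With $\Delta=d+\varepsilon^r$, the optimal peak error is of order $\sqrt\Delta$, errors above an intermediate level $\lambda$ have frequency of order $\varepsilon\lambda^{-1/r}$, and the optimal mean-square error is of order $\Delta^2+\varepsilon\Delta^{1-1/(2r)}$. Constants depend only on the parameter set and $r$. Computational efficiency is not claimed.

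*Keywords*: time-varying parameters, finite excitation, dual control, certainty equivalence, bursting, minimax error.

## 1. INTRODUCTION

Drifting parameters are usually estimated in order to control the plant, and the two tasks interfere. Good tracking removes the excitation that the estimator needs, while added excitation spoils the tracking. This is the dual control problem of Feldbaum (1960). Existing approaches to it are either passive or active.

Passive laws use the excitation that happens to be present. They keep the loop stable under slow drift; see Middleton and Goodwin (1988), Tsakalis and Ioannou (1993), Miller and Shahab (2019) and Yu et al. (2023). The drift rate typically enters their mean-square bounds linearly, as in Bartos et al. (2025). Their weakness is bursting (Anderson (1985)). Tsakalis (1997) derived lower bounds on the worst-case performance of a wide class of estimators that lack excitation.

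Active laws inject a probing signal. For stochastic linear-quadratic regulation, its optimal size was found by Simchowitz and Foster (2020) for constant parameters and by Luo et al. (2021) for parameters of bounded total variation. For worst-case disturbances, Zames et al. (1994) studied the limits of identification of slowly varying systems, and Ho (2026) found the exact minimax value for a scalar plant with a constant parameter. To our knowledge, the optimal tracking error of a drifting plant along a given reference has not been determined.

Our starting point is Glushchenko and Lastochkin (2021). They estimate smooth parameters by local Taylor expansion on an interval of finite excitation. They avoid persistent excitation because enforcing it may conflict with the control objective, and they assume that excitation survives the expansion. This leaves open how large the conflict is, how smoothness reduces it, and whether finite intervals of excitation are enough to resolve it.

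We answer these questions for discrete-time linear plants. Theorem 1 shows that one simple controller structure is minimax optimal up to a constant for each reference separately, when the disturbance bound dominates the bound on the highest parameter difference. Theorem 2 and Corollary 1 give the amplitude and frequency of the bursts that no controller can avoid. The plant may be unstable and nonminimum-phase.

Several ideas are borrowed:

- stable inversion (Coppel (1978), Devasia et al. (1996));
- control based on unfalsified models (Ho et al. (2021));
- two-point moduli (Donoho and Liu (1991));
- counting large prediction errors, here by a volume argument (Russo and Van Roy (2013), Cohen et al. (2020)).

Proposition 2 is a quantitative time-varying relative of the lemma of Willems et al. (2005); see also Verhoek et al. (2021).

Section 2 poses the problem, Section 3 states the results and Section 4 works out an example. The remaining proofs are in the appendices.

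### 1.1 Preliminaries

Time is an integer, $\nabla f_t=f_{t+1}-f_t$, and $\|\cdot\|$ is the Euclidean norm (of the coefficients, for a polynomial). Constants $c,C>0$ and $\rho\in(0,1)$ depend only on the set $\mathcal S$ and the integer $r$ of Section 2, and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

**Definition 1.** *The frequency with which a sequence $e$ exceeds $\lambda$ is*
$$F(\lambda)=\limsup_{T\to\infty}\tfrac1T\,\#\{0\le t<T:\ |e_t|>\lambda\}.$$

Interpolation plays the role of Taylor's formula. Let $\|\nabla^rf_t\|\le\mu$ for all $t$, and let a polynomial $Q$ of degree less than $r$ agree with $f$ at integers $\tau_1<\dots<\tau_r$. A divided difference on integer nodes is a convex combination of those on consecutive integers (de Boor (2005)). Hence
$$\|f_s-Q(s)\|\le\frac{\mu}{r!}\prod_{i}|s-\tau_i|. \tag{1}$$
If neighbouring nodes are between $W$ and $3W$ apart, Lagrange's formula then gives
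$$\|f_s\|\le C\Big(\max_i\|f_{\tau_i}\|+\mu W^r\Big)\big(1+|s-\tau_1|/W\big)^r. \tag{2}$$

## 2. PROBLEM STATEMENT

The plant is
$$y_{t+1}=\Theta_t^T\omega_t+w_t,\qquad \omega_t=(y_t,\dots,y_{t-n+1},u_t,\dots,u_{t-n+1})^T,\qquad t\ge0. \tag{3}$$
The measured state $x_t$ is $\omega_t$ with $u_t$ deleted. To $\theta=(a_1,\dots,a_n,b_1,\dots,b_n)^T$ we associate $a(z)=z^n-\sum a_iz^{n-i}$ and $b(z)=\sum b_iz^{n-i}$.

***Assumption 1.*** *The known set $\mathcal S\subset\mathbb R^{2n}$ is compact and convex. For each $\theta\in\mathcal S$, $a$ and $b$ are coprime and $b$ has no zeros on the unit circle.*

***Assumption 2.*** *$\Theta$ belongs to the class $\mathcal P$ of sequences $\mathbb Z\to\mathcal S$ with $\|\nabla^j\Theta_t\|\le\varepsilon^j$ for $1\le j\le r$, and $|w_t|\le d$. The numbers $r\ge1$, $\varepsilon>0$, $d\ge0$ are known, and $\Delta=d+\varepsilon^r$ is below a sufficiently small constant.*

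***Assumption 3.*** *The reference $y^*:\mathbb Z\to[-1,1]$ is known in advance.*

These assumptions hold throughout. A pair $(\Theta,w)$ as in Assumption 2, with any $x_0$, is an *admissible plant*. A *controller* $\pi$ is any deterministic rule that computes $u_t$ from $x_0,\dots,x_t$ and the known data. With $e_t=y_t-y_t^*$, put
$$J(\pi,y^*)=\sup_{\Theta,w,x_0}\ \limsup_{t\to\infty}|e_t|,\qquad J^*(y^*)=\inf_\pi J(\pi,y^*), \tag{4}$$
where $J=\infty$ if the input is unbounded for some admissible plant.

**Goal 1** is to find the order of $J^*(y^*)$ for every reference, with a controller that attains it. **Goal 2** is to find the optimal distribution of the error for the worst reference.

## 3. MAIN RESULT

### 3.1 Ideal regressor and twin plants

**Proposition 1.** *For each $\Theta\in\mathcal P$ there is a unique bounded input $u^\Theta$ on $\mathbb Z$ such that the regressor $\omega^\Theta$ formed from $(y^*,u^\Theta)$ satisfies $y^*_{t+1}=\Theta_t^T\omega_t^\Theta$. Moreover, $\|\omega_t^\Theta\|\le C$. The regressor $\omega$ of any bounded pair $(y,u)$ on $\mathbb Z$ obeys*
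$$\|\omega_t-\omega_t^\Theta\|\le C\sum_s\rho^{|t-s|}\big(|y_s-y_s^*|+|y_{s+1}-\Theta_s^T\omega_s|\big), \tag{5}$$
*and for any $\Theta'\in\mathcal P$,*
$$\|\omega_t^{\Theta'}-\omega_t^\Theta\|\le C\sum_s\rho^{|t-s|}\,|(\Theta'_s-\Theta_s)^T\omega_s^\Theta|. \tag{6}$$

*See Appendix A for the proof.* We call $\omega^\Theta$ the ideal regressor.

**Definition 2.** *A pair $\Theta,\Theta'\in\mathcal P$ are $\sigma$-twins before $t$ if*
$$|(\Theta'_s-\Theta_s)^T\omega_s^\Theta|+\sigma\|\Theta'_s-\Theta_s\|\le d\qquad\text{for all }s<t. \tag{7}$$

The disturbance can hide the difference between twins as long as the regressor stays within $\sigma$ of $\omega^\Theta$. Define
$$m(\sigma)=\limsup_{t\to\infty}\ \sup_{\sigma\text{-twins before }t}\|\omega_t^{\Theta'}-\omega_t^\Theta\|,\qquad \Lambda(y^*)=d+\inf_{\sigma>0}\big(\sigma+m(\sigma)\big). \tag{8}$$
Here $\sigma$ is the deviation spent on experiments and $m(\sigma)$ is the ambiguity they leave. No controller appears in (8).

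### 3.2 Finite excitation by a probe

Excitation need not survive a Taylor expansion. The regressor $(1,t)^T$ is exciting on every interval of positive length, but its extension $(1,t,t,t^2)^T$ is not. Here the required excitation is produced by design, on top of an arbitrary nominal input.

**Proposition 2.** *There are an integer $N$, depending only on $n$ and $r$, and a rule assigning to each $u^0\in\mathbb R^N$ a vector $v\in\{0,1\}^N$, with the following property. Let $\alpha>0$ and apply $u_{\tau+j}=u_j^0+\alpha v_j$, $0\le j<N$, to an admissible plant. Then each $\Theta'\in\mathcal P$ with $|y_{s+1}-\Theta_s'^T\omega_s|\le d$ on $[\tau,\tau+N)$ satisfies*
$$\|\Theta'_\tau-\Theta_\tau\|\le\frac{C\Delta}{\alpha}\Big(1+\max_{\tau\le s<\tau+N}\|\omega_s\|\Big). \tag{9}$$

*See Appendix B for the rule and the proof.*

### 3.3 Control law

Write (3) as $x_{t+1}=A(\Theta_t)x_t+B(\Theta_t)u_t+(w_t,0,\dots,0)^T$. Coprimeness makes $(A(\theta),B(\theta))$ reachable (Appendix B). Ackermann's formula therefore gives a continuous gain $K(\theta)$ for which $A+BK$ is nilpotent.

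The tuning parameter is the probe amplitude $\delta\in[\Delta/c_0,\,c_0]$, where $c_0$ is a small constant and $\Delta\le c_0^2$. Set
$$E=\Delta/\delta,\qquad W=\lceil E^{1/r}/\varepsilon\rceil,\qquad R=\lceil\varepsilon^{-3r}\rceil,\qquad L=2R. \tag{10}$$
The models not falsified by the last $L$ samples form the convex set
$$\mathcal U_t=\{\Theta'\in\mathcal P:\ |y_{s+1}-\Theta_s'^T\omega_s|\le d\ \text{ for }\max(0,t-L)\le s<t\},$$
which contains $\Theta$. Choose any $\hat\Theta^t\in\mathcal U_t$, and denote its ideal regressor by $\hat\omega^t$, with parts $\hat x^t$ and $\hat u^t$. The disagreement among the models over the next $N$ steps is
$$D_t=\sup\{\|\omega^{\Theta'}_{t+j}-\omega^{\Theta''}_{t+j}\|:\ \Theta',\Theta''\in\mathcal U_t,\ 0\le j<N\}.$$

The first probe starts at $\tau_0=0$. For $k\ge1$, let $\tau_k$ be the first $t\in[2kW,(2k+1)W)$ with $D_t\le\delta$, or $(2k+1)W$ if there is none. The controller $\pi_\delta$ is
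$$u_t=\begin{cases}\hat u_t^{\tau_k}+\delta(1+\|x_{\tau_k}\|)\,v_{t-\tau_k},&\tau_k\le t<\tau_k+N,\\[2pt] \hat u_t^t+K(\hat\Theta_t^t)(x_t-\hat x_t^t),&\text{otherwise},\end{cases} \tag{11}$$
where $v$ is assigned by Proposition 2 to $u^0_j=\hat u^{\tau_k}_{\tau_k+j}$. A probe runs in open loop, which is why it waits until the models agree.

**Proposition 3.** *For every reference and admissible plant, $\pi_\delta$ has the following properties.*

1) *$\|\omega_t\|\le C(1+\rho^t\|x_0\|)$ for $t\ge0$, $\ \|\hat\Theta_t^t-\Theta_t\|\le C\Delta/\delta$ for $t\ge L$, and $\limsup|e_t|\le C(\delta+\Delta/\delta)$.*

2) *For $C\Delta\le\lambda\le1$ and all sufficiently late intervals $I$,*
$$\#\{t\in I:\ D_t>\lambda\}\le C\big(\varepsilon\lambda^{-1/r}|I|+\log^4(2/\lambda)\big). \tag{12}$$
*In particular, $D_{\tau_k}\le\delta$ for all large $k$.*

*See Appendix C for the proof.*

### 3.4 Optimality

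**Theorem 1.** *Let Assumptions 1–3 hold and $d\ge\varepsilon^r$. There is a constant $C_*$ such that for every reference $y^*$, with $\Lambda=\Lambda(y^*)$:*

(a) *every controller has $J(\pi,y^*)\ge c\Lambda$;*

(b) *$J(\pi_\delta,y^*)\le C\delta$ whenever $C_*\Lambda\le\delta\le c_0$.*

*For $\delta=\min(C_*\Lambda,\sqrt\Delta)$,*
$$J(\pi_\delta,y^*)\asymp J^*(y^*)\asymp\Lambda(y^*). \tag{13}$$

*See Appendix D for the proof.*

The constants in (13) are independent of $y^*$, $\varepsilon$ and $d$. Thus no strategy, even one designed for the given reference, improves on (11) by more than a fixed factor. This settles **Goal 1** for $d\ge\varepsilon^r$.

**Remark 1.** *It is enough to know a finite list of pairs $(\varepsilon,d)$, each covered by Theorem 1, that contains the true pair. Run their controllers in increasing order of $\Lambda$. Restart with the next one when no admissible plant of the current class explains the record since the last restart. The true pair is never rejected. Since $\mathcal P$ is compact in the product topology, the last pair used explains the whole remaining record by one admissible plant. Theorem 1 applied to that plant gives $\limsup|e_t|\le C\Lambda$ with the true $\Lambda$.*

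**Theorem 2.** *Let Assumptions 1–3 hold. In (b) and (c), let $\mathcal S$ have interior points.*

(a) *If $\Delta/c_0\le\delta\le\sqrt\Delta$, then for every reference and admissible plant, $\pi_\delta$ gives $F(\lambda)\le C\varepsilon\lambda^{-1/r}$ for all $\lambda\ge C\Delta$.*

(b) *Let $\Delta\le h\le\frac12$ and $0<\lambda\le c\sqrt{h\Delta}$, and let $P\ge C(\lambda/h)^{1/r}/\varepsilon$ be an integer. Let $y^*$ switch between $\frac12$ and $\frac12+h$ every $2P$ steps. Then every controller has $F(\lambda)\ge1/(2P)$ on some admissible plant, and $F(c\Delta)\ge\frac12$ on some admissible plant.*

(c) *Let $y^*\equiv\frac12$ and $J(\pi,y^*)\le\frac18$. Then every causal estimate of $\Theta_t$ has asymptotic peak error at least $c\Delta/J(\pi,y^*)$ on some admissible plant.*

**Corollary 1.** *Let $\mathcal S$ have interior points. The values $\sup_{y^*}\inf_\pi\sup_{\Theta,w,x_0}$ of the following criteria have the orders shown. The controller $\pi_{\sqrt\Delta}$ attains all of them at once.*

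| Criterion | Optimal order | For $d=0$ |
|---|---|---|
| asymptotic peak error | $\sqrt\Delta$ | $\varepsilon^{r/2}$ |
| $F(\lambda)$ for $C\Delta\le\lambda\le c\sqrt\Delta$ | $\varepsilon\lambda^{-1/r}$ | $\varepsilon\lambda^{-1/r}$ |
| $\limsup\frac1T\sum_{t<T}e_t^2$ | $\Delta^2+\varepsilon\Delta^{1-1/(2r)}$ | $\varepsilon^{r+1/2}$ |

*See Appendix E for both proofs.*

This settles **Goal 2**. Already for $r=1$ and $d=0$, the mean-square error is of order $\varepsilon^{3/2}$, below the usual linear bound. Theorem 2(c) measures the conflict between estimation and control: the product of the two errors is at least $c\Delta$. By Proposition 3, (11) achieves $C\Delta$ for every $\delta\in[\sqrt\Delta,c_0]$.

## 4. ANALYTICAL EXAMPLE

Let $d\ge\varepsilon^r$ and $y^*=\bar y+hz$, where $|\nabla^j\bar y|\le\varepsilon^j$ for $0\le j\le r$, $|z_t|\le1$ and $0\le h\le1$. This is a slow set-point with an arbitrary component of size $h$.

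Let $\bar\omega$ be the ideal regressor of $\Theta$ for $\bar y$. By linearity, $\|\omega^\Theta-\bar\omega\|\le Ch$. Apply $\nabla^j$ to the equation of $\bar\omega$. The Leibniz rule and the bounded inverse of Appendix A give $\|\nabla^j\bar\omega\|\le C\varepsilon^j$ by induction on $j\le r$.

For $\sigma$-twins before $t$, put $\tilde\Theta=\Theta'-\Theta$ and $f_s=\tilde\Theta_s^T\bar\omega_s$. Then $|\nabla^rf|\le C\varepsilon^r$. For $s<t$, (7) gives $\|\tilde\Theta_s\|\le d/\sigma$ and $|f_s|\le d+Chd/\sigma$. Extrapolating both sequences by (2) with $W=1$,
$$|\tilde\Theta_s^T\omega_s^\Theta|\le C(d+hd/\sigma)(1+|s-t|)^r\qquad\text{for all }s.$$
By (6), $m(\sigma)\le C(d+hd/\sigma)$, so Theorem 1 yields
$$J^*(y^*)\le C\big(d+\sqrt{hd}\big).$$

For $h=0$ the error is of order $d$, as if the parameters were known. If $\mathcal S$ has interior points, Theorem 2(b) shows that the bound is sharp for widely spaced steps of height $h\in[\Delta,\frac12]$. Every order between $d$ and $\sqrt d$ therefore occurs in (13).

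## 5. CONCLUSION

Under Assumptions 1–3 with $d\ge\varepsilon^r$, the minimax peak tracking error along any reference is determined up to a constant by pairs of indistinguishable plants. Certainty equivalence with recurrent probes of fixed length attains it. For the worst reference, the same structure gives the optimal amplitude and frequency of bursts.

The constants have not been optimized. The law (11) stores finitely many samples, but it needs a long window, advance knowledge of the reference and a nonconvex maximization for $D_t$. An efficient implementation, and a reference-by-reference result for the mean-square error, remain open.

## Appendix A. Proof of Proposition 1

Let $\beta_\theta(z)=z^{1-n}b(z)$. By compactness, there is $\rho<1$ with $|\beta_\theta|\ge c$ on $\rho^2\le|z|\le\rho^{-2}$ for all $\theta\in\mathcal S$. Cauchy's estimate for $1/\beta_\theta=\sum_k\gamma_k(\theta)z^{-k}$ gives
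$$|\gamma_k(\theta)|\le C\rho^{2|k|},\qquad|\gamma_k(\theta)-\gamma_k(\theta')|\le C\rho^{2|k|}\|\theta-\theta'\|.$$

Define $(\mathcal Bu)_t=\sum_ib_i(t)u_{t+1-i}$ and $\mathcal G_{ts}=\gamma_{t-s}(\Theta_t)$. Freezing the parameters at time $t$ shows that the $(t,s)$ entries of $\mathcal{BG}-I$ and $\mathcal{GB}-I$ are at most $C\varepsilon(1+|t-s|)\rho^{2|t-s|}$ in modulus.

Consider the Banach algebra of matrices with norm $\sum_k\rho^{-|k|}\sup_t|M_{t,t-k}|$. In it, $\mathcal G$ has norm at most $C$ and both remainders have norm at most $C\varepsilon$. By the Neumann series, $\mathcal B$ is invertible on $\ell_\infty(\mathbb Z)$ and $|(\mathcal B^{-1})_{ts}|\le C\rho^{|t-s|}$.

The ideal input solves $(\mathcal Bu^\Theta)_t=y^*_{t+1}-\sum a_i(t)y^*_{t+1-i}$. This gives existence, uniqueness and the bound. Subtracting this equation from the expression for $\mathcal Bu$ gives (5). Applying (5) with $\Theta'$ in place of $\Theta$ to the pair $(y^*,u^\Theta)$ gives (6). ∎

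## Appendix B. Proof of Proposition 2

*Frozen plants.* Fix $\theta\in\mathcal S$ and let $q$ be the forward shift. For any sequence $\psi$, the pair $y=b(q)\psi$, $u=a(q)\psi$ solves (3) with $\Theta\equiv\theta$ and $w=0$. The map $(\psi_{t+n},\dots,\psi_{t-n+1})\mapsto\omega_t$ is a Sylvester matrix, which is nonsingular by coprimeness. So any value of $\omega_t$ is realized by a solution supported within $2n$ steps of $t$. In particular, $(A,B)$ is reachable.

*Elimination of the output.* Take $\tau=0$. Let $\bar\Theta$ and $Q$ be the polynomials interpolating $\Theta$ and $\Theta'-\Theta$ at $0,\dots,r-1$. Then $\|\bar\Theta-\Theta_0\|\le C\varepsilon$ and $\|Q\|\le C$. By (1), on $[0,N)$,
$$|y_{t+1}-\bar\Theta(t)^T\omega_t|+|Q(t)^T\omega_t|\le\eta:=C\Delta\big(1+\max_{0\le s<N}\|\omega_s\|\big). \tag{B1}$$

Put $Y_t=(y_t,\dots,y_{t-n+1})^T$ and $U_t=(u_{t+n},\dots,u_{t-n+1})^T$. By repeated substitution, exact solutions of the model $\bar\Theta$ satisfy
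$$Q(t+i)^T\omega_{t+i}=p_i(t)^TY_t+h_i(t)^TU_t,\qquad i=0,\dots,n. \tag{B2}$$
Here $p_i,h_i$ are polynomials in $t$ of degree at most $k_0=(n+1)(r-1)$. They depend linearly on $Q$ and continuously on $\bar\Theta$. The measured trajectory satisfies (B2) up to $C\eta$ for $0\le t<N-n$.

Look for scalar polynomials $g_0,\dots,g_n$ of degree at most $nk_0$ with $\sum g_ip_i\equiv0$. There are $(n+1)(nk_0+1)$ unknowns and $n((n+1)k_0+1)$ homogeneous equations, which is one fewer. Hence a solution with $\|g\|=1$ exists. The polynomial $H=\sum g_ih_i$ has degree at most $k_1=(n+1)k_0$, and (B1) gives
$$|H(t)^TU_t|\le C\eta,\qquad n-1\le t<N-n. \tag{B3}$$

*Nondegeneracy.* We claim that $\|H\|\ge c\|Q\|$ for small $\varepsilon$. Otherwise, homogeneity and compactness give a constant model $\bar\Theta\in\mathcal S$ and $\|Q\|=\|g\|=1$ with $\sum g_ip_i\equiv0$ and $H\equiv0$. For every solution of this frozen plant, $f_t=Q(t)^T\omega_t$ then satisfies $\sum_ig_i(t)f_{t+i}=0$ on $\mathbb Z$.

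Take a solution with $\omega_T=Q(T)\ne0$ that is supported within $2n$ steps of a large time $T$. Let $s$ be the first time with $f_s\ne0$, and $l$ the largest index with $g_l\not\equiv0$. At $t=s-l$ the sum equals $g_l(s-l)f_s$. This is nonzero for large $T$, a contradiction.

*Choice of the probe.* The $\mathbb R^{2n}$-valued polynomials of degree at most $k_1$ form a space of dimension $\nu=2n(k_1+1)$. Set $N=2\nu^2+2n$. For $u\in\mathbb R^N$, let $\mathcal H(u)$ be the linear map $H\mapsto(H(t)^TU_t)_{n-1\le t<N-n}$.

Split the times $2nl$, $1\le l\le2\nu(k_1+1)$, into $2\nu$ groups of size $k_1+1$, with indicators $v^1,\dots,v^{2\nu}$. Each $\mathcal H(v^j)$ evaluates every component of $H$ at $k_1+1$ distinct points, so it is injective. Different groups affect disjoint rows, so the orthogonal projectors $\Pi_j$ onto the ranges are mutually orthogonal.

Let $\Pi$ be the orthogonal projector onto the range of $\mathcal H(u^0)$. Then $\sum_j\operatorname{tr}(\Pi\Pi_j)\le\nu$. The rule selects $v=v^j$ with the smallest trace, so $\|\Pi\Pi_j\|^2\le\frac12$. Consequently,
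$$\|\mathcal H(u^0+\alpha v)H\|\ge\alpha\|(I-\Pi)\mathcal H(v)H\|\ge\tfrac{\alpha}{\sqrt2}\|\mathcal H(v)H\|\ge c\alpha\|H\|.$$
With (B3) and the claim, $\alpha\|Q\|\le C\eta$. Since $Q(0)=\Theta'_0-\Theta_0$, (9) follows. ∎

## Appendix C. Proof of Proposition 3

The constants in this appendix do not depend on $c_0$, which is chosen last. From (10), for small $c_0$,
$$\Delta\le E\le c_0,\qquad W\ge\delta^{-1/r}\ge2N,\qquad\varepsilon W\le2E^{1/r},\qquad L\ge1/\varepsilon\ge3(r+1)W.$$
Consecutive probes start between $W$ and $3W$ apart. For $\Theta'\in\mathcal U_t$, write $\tilde\Theta=\Theta'-\Theta$.

*Step 1: accuracy.* During a probe, $\|\omega_s\|\le C(1+\|x_{\tau_k}\|)$. By (9), $\|\tilde\Theta_{\tau_k}\|\le CE$ for every complete probe in the data window. Each interval of length $3(r+1)W$ contains $r$ consecutive complete probes. For $t\ge L$, (2) therefore gives
$$\|\tilde\Theta_s\|\le CE\quad(t-L\le s\le t),\qquad\|\tilde\Theta_s\|\le CE(1+|s-t|)^r\quad(s\in\mathbb Z). \tag{C1}$$
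By (6), $D_t\le CE$ for $t\ge L$. Also, at every time outside the probes, the latest probe alone gives $\|\hat\Theta_t^t-\Theta_t\|\le CE+6\varepsilon W\le Cc_0^{1/r}$.

*Step 2: stability.* Let $\xi_t=x_t-x_t^\Theta$. Define $z_t=\|\hat\omega_t^t-\omega_t^\Theta\|\le D_t$ outside the probes, $z_{\tau_k}=D_{\tau_k}+\delta$, and $z_t=0$ at the other probe times. Outside the probes,
$$\xi_{t+1}=\big(A(\Theta_t)+B(\Theta_t)K(\hat\Theta_t^t)\big)\xi_t+O(z_t+d).$$
By Step 1, any $2n-1$ consecutive matrices here are close to one nilpotent matrix of size $2n-1$. For small $c_0$, their product has norm at most $\frac12$.

Throughout a probe, $\xi$ and $u-u^\Theta$ are bounded by $C(\|\xi_{\tau_k}\|+z_{\tau_k})$. This constant amplification is absorbed by the following $W/2$ or more steps of exponential decay, since $W\ge c_0^{-1/r}$. Hence
$$\|\omega_t-\omega_t^\Theta\|\le C\rho^t(1+\|x_0\|)+Cd+C\sum_{s=0}^t\rho^{t-s}z_s. \tag{C2}$$
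We have $z_s\le C$ always, and $z_s\le C(E+\delta)$ for $s\ge L$. This proves part 1.

*Step 3: large prediction errors are rare.* Choose $t_0\ge L$ with $\|\omega_s\|\le C$ for $s\ge t_0$. Put $\varphi_s=\omega_s$ for $s\ge t_0$ and $\varphi_s=0$ earlier. For $t\ge t_0$ and $\Theta'\in\mathcal U_t$,
$$|\tilde\Theta_s^T\varphi_s|\le2d+C\big(\varepsilon(t-s)\big)^r,\qquad s<t, \tag{C3}$$
because $\varepsilon(t-s)\ge1$ outside the data window.

For $k\ge0$, let $p_{t,k}=\sup_{\Theta'\in\mathcal U_t}|\tilde\Theta_{t+k}^T\varphi_{t+k}|$ if $t\ge t_0$, and $p_{t,k}=0$ otherwise. We show that for a large constant $C_1\ge\sup p_{t,k}$, every $\lambda\in[\Delta,1]$ and every interval $I$,
$$\#\{t\in I:\ p_{t,k}>C_1\lambda\}\le C(k+1)\big(\varepsilon\lambda^{-1/r}|I|+\log(2/\lambda)\big). \tag{C4}$$

Let $T=\lambda^{1/r}/\varepsilon\ge1$. The claim is trivial for $k\ge T$, so take $k<T$. The $\mathbb R^{2n}$-valued polynomials of degree less than $r$ form a space of dimension $2nr$. In it, consider the symmetric convex bodies
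$$\mathcal K_t=\Big\{Q:\ |Q(s)^T\varphi_s|\le\lambda\exp\tfrac{t-s}T,\ \ \|Q(s)\|\le\exp\tfrac{t-s}T\ \text{ for all }s<t\Big\}.$$
Expand $Q$ in powers of $(s-t)/T$. In these coordinates $\mathcal K_t$ contains a ball of radius $c\lambda$. It lies in a ball of radius $C$, by the constraints at $s=t-i\lceil T\rceil$, $1\le i\le r$. Time shifts preserve volume, so the oscillation of $V_t=\log\operatorname{vol}\mathcal K_t$ is at most $C\log(2/\lambda)$. With $\ell(Q)=Q(t+k)^T\varphi_{t+k}$, the definition also gives
$$\exp\big(-\tfrac{k+1}T\big)\,\mathcal K_{t+k+1}\subset\mathcal K_t\cap\{|\ell|\le\lambda\}.$$

Suppose $p_{t,k}>C_1\lambda$. Take a model that witnesses this, and let $Q$ interpolate its $\tilde\Theta$ at $t,\dots,t+r-1$. By (1), $\|\tilde\Theta_s-Q(s)\|\le C\lambda\exp(|s-t|/T)$. With (C3), this gives $Q\in C\mathcal K_t$ and $|\ell(Q)|\ge(C_1-C)\lambda$. Thus $\ell_*=\max_{\mathcal K_t}\ell\ge4nr\lambda$ if $C_1$ is large.

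The cap $\mathcal K_t\cap\{\ell\ge\lambda\}$ contains the half-body $\mathcal K_t\cap\{\ell\ge0\}$ shrunk towards a maximizer of $\ell$ by the factor $1-\lambda/\ell_*$. The two caps therefore hold a fraction at least $(1-\lambda/\ell_*)^{2nr}\ge\frac12$ of the volume. It follows that for all $t$,
$$V_{t+k+1}-V_t\le\frac{2nr(k+1)}T-\log2\cdot\mathbf 1\{p_{t,k}>C_1\lambda\}.$$
Summing over $I$ proves (C4).

*Step 4: from predictions to $D_t$.* Reset $D_t$ to zero for $t<t_0$. Let $o_t$ denote bounded sequences that tend to zero as $t\to+\infty$. By (6), (C1) and (C3),
$$D_t\le C\Delta+C\sum_{k\ge0}\rho^kp_{t,k}+CE\sum_{j\in\mathbb Z}\rho^{|j|}\|\varphi_{t+j}-\omega^\Theta_{t+j}\|.$$
Substitute (C2), and use $z_s\le D_s+\delta$ for $s\ge t_0$ and $E\delta=\Delta$. With a larger $\rho$,
$$D_t\le o_t+C\Delta+C\sum_{k\ge0}\rho^kp_{t,k}+CE\sum_{j\in\mathbb Z}\rho^{|j|}D_{t+j}.$$
For small $c_0$, the last kernel has norm at most $\frac12$ in the convolution algebra $\ell_1$ with weight $\rho^{-|j|/2}$. Since $D$ is bounded, iteration gives, for large $t$ and a larger $\rho$,
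$$D_t\le C\Delta+C\sum_{j\in\mathbb Z,\,k\ge0}\rho^{|j|+k}p_{t+j,k}.$$

If $D_t>\lambda\ge C\Delta$, then some $p_{t+j,k}$ exceeds $C_1\lambda_{jk}$, where $\lambda_{jk}=c\lambda\rho^{-(|j|+k)/2}\ge\Delta$. This requires $\lambda_{jk}<1$, and hence $|j|+k\le C\log(2/\lambda)$. Summing (C4) over these pairs gives (12).

Finally, take $\lambda=\delta$ and $|I|=W$. Since $\varepsilon\delta^{-1/r}\le E^{1/r}\le c_0^{1/r}$ and $W\ge\delta^{-1/r}$, the right side of (12) is less than $W$ for small $c_0$. Every late waiting interval therefore contains a time with $D_t\le\delta$. ∎

## Appendix D. Proof of Theorem 1

*Gluing.* Fix $\theta^0\in\mathcal S$ and write $[\Psi]=\varepsilon^r\theta^0+(1-\varepsilon^r)\Psi$. Let $\Psi_t=\sum_i\chi_t^i\Theta_t^i$ be a convex combination of members of $\mathcal P$ whose weights satisfy $\sum_i|\nabla\chi_t^i|\le2/R$. Freezing the weights gives
$$\|\nabla^j\Psi\|\le\varepsilon^j+C/R\le\varepsilon^j(1+\varepsilon^r),\qquad 1\le j\le r,$$
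so $[\Psi]\in\mathcal P$. If $\Psi$ equals some $\Theta'\in\mathcal P$ on $[t-R,t+R]$, then (6) gives
$$\|\omega_t^{[\Psi]}-\omega_t^{\Theta'}\|\le C(\varepsilon^r+\rho^R)\le Cd. \tag{D1}$$

*Part (a).* Let $J=J(\pi,y^*)<\infty$. Choosing $w_t=\pm d$ with the unfavourable sign shows that $J\ge d$. We may thus assume $\sigma=(\Lambda-d)/3>0$. By (8), $m(\sigma)\ge2\sigma$. So there are times $t_1\ge5R$, $t_{i+1}\ge t_i+5R$, and $\sigma$-twins $(\Theta^i,\bar\Theta^i)$ before $t_i$ whose ideal regressors differ at $t_i$ by more than $3\sigma/2$.

We build a plant $[\Psi]$ in stages, starting from $\Psi=\Theta^1$. On $[t_i-4R,t_i-3R]$, pass to $\Theta^i$ with linearly changing weights. Simulate the closed loop up to $t_i$ with $\Psi$ remaining equal to $\Theta^i$ and $w=0$. There are two cases.

- If $\|\omega_s-\omega_s^{\Theta^i}\|>\sigma$ for some $s\in[t_i-2R,t_i]$, keep this choice until the next stage.
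- Otherwise, pass from $\Theta^i$ to $\bar\Theta^i$ on $[t_i-2R,t_i-R]$ with a linear weight $\chi_s$, and keep $\bar\Theta^i$ (so $\chi_s=1$) until the next stage. For $t_i-2R\le s<t_i$ set
$$w_s=-(1-\varepsilon^r)\chi_s(\bar\Theta_s^i-\Theta_s^i)^T\omega_s.$$
By (7), $|w_s|\le d$. The trajectory equals the simulated one up to and including $\omega_{t_i}$. Hence $\|\omega_{t_i}-\omega_{t_i}^{\bar\Theta^i}\|>\sigma/2$.

In both cases, (D1) gives a time in stage $i$ at which $\|\omega_s-\omega_s^{[\Psi]}\|\ge\sigma/2-Cd$. The closed-loop trajectory is bounded, and we extend it boundedly to negative times. Then (5) gives $\limsup\|\omega_s-\omega_s^{[\Psi]}\|\le C(J+d)$. Therefore $\sigma\le CJ$ and $\Lambda\le CJ$.

*Part (b).* Take $C_*\ge2/c_0$, so that $\delta$ lies in the permitted range. Note that $E\le2d/\delta$. Since $d>0$, some $\sigma$ satisfies $\sigma+m(\sigma)<\Lambda$, and $\Lambda$-twins are also $\sigma$-twins. Consequently, for all large $s$,
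$$\Lambda\text{-twins before }s\text{ have ideal regressors within }\Lambda\text{ at time }s. \tag{D2}$$

Let $X=d+\limsup\|\omega_t-\omega_t^\Theta\|$, which is finite by Proposition 3. Fix a large $t$ and put $\tilde\Theta=\hat\Theta^t-\Theta$. By (C1), for $t-L\le s<t$,
$$\|\tilde\Theta_s\|\le CE,\qquad|\tilde\Theta_s^T\omega_s^\Theta|\le2d+CEX. \tag{D3}$$

The model and the plant need not be twins, so we join them by a chain of twins. Let $\chi$ equal $0$ up to $t-2R$, equal $1$ from $t-R$ on, and be linear in between. For an integer $M$ chosen below, put
$$\Phi^i=\big[\Theta+\tfrac iM\chi\tilde\Theta\big]\in\mathcal P,\qquad i=0,\dots,M.$$

We prove by induction that $\Phi^i,\Phi^{i+1}$ are $\Lambda$-twins before $t$. Suppose this holds for all smaller indices. Those pairs are also twins before every $s\le t$. By (D1) and (D2),
$$\|\omega_s^{\Phi^i}-\omega_s^\Theta\|\le Cd+i\Lambda,\qquad t-L\le s\le t.$$
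For $s\le t-L$, the left side of (7) for $(\Phi^i,\Phi^{i+1})$ vanishes. For $t-L<s<t$, (D3) bounds it by
$$\frac{2d+CE(X+M\Lambda)}M\le d\Big(\frac{2+C_2X/\delta}M+\frac{C_2\Lambda}\delta\Big).$$
This is at most $d$ if $M=\lceil4+2C_2X/\delta\rceil$ and $C_*\ge2C_2$. The induction is complete.

Apply (D2) along the chain and (D1) at both ends. For all large $t$,
$$\|\hat\omega_t^t-\omega_t^\Theta\|\le Cd+M\Lambda\le C\Lambda+CX\Lambda/\delta.$$
By Proposition 3, $z_{\tau_k}\le2\delta$ for large $k$. Now (C2) gives $X\le C\delta+CX\Lambda/\delta$. For large $C_*$ the last term is at most $X/2$, so $X\le C\delta$.

To obtain (13), combine (a) with (b) when $C_*\Lambda\le\sqrt\Delta$. Otherwise, Proposition 3 gives $J(\pi_{\sqrt\Delta},y^*)\le C\sqrt\Delta\le C\Lambda$. ∎

## Appendix E. Proof of Theorem 2 and Corollary 1

*Part (a).* Let $\tau(t)$ be the start of the latest probe. By (C2), for large $t$,
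$$|e_t|\le C\Delta+C\sum_{j=0}^t\rho^jD_{t-j}+C\delta\rho^{t-\tau(t)}.$$
If $|e_t|>\lambda\ge C\Delta$, then either $D_{t-j}>c\lambda\rho^{-j/2}$ for some $j$, or the last term exceeds $\lambda/3$.

Only finitely many $j$ can occur, since $D$ is bounded, and eventually $D_t\le1$. By (12), the first event has frequency at most $C\varepsilon\lambda^{-1/r}\sum_j\rho^{j/(2r)}$. The second event requires $\lambda\le C\delta$ and has frequency at most $C\log(2+\delta/\lambda)/W$. As $E\ge\delta$, we have $W\ge\delta^{1/r}/\varepsilon$, so this is also at most $C\varepsilon\lambda^{-1/r}$.

*Part (b).* Take $\theta^0$ in the interior of $\mathcal S$. Put $\iota=(1,0,\dots,0)^T$ and $\zeta=\theta^0-\iota$, which is nonzero because $b\ne0$. For $\Theta_t=\theta^0+g_t\zeta+\kappa_t\iota$, equation (3) reads
$$y_{t+1}=y_t+(1+g_t)\zeta^T\omega_t+(\kappa_ty_t+w_t).$$

Let the reference jump between $t_0$ and $t_0+1$, and consider the block $(t_0-P,t_0+P]$. On it, $g$ is either zero or the bump $G\psi((t-t_0)/P)$. Here $\psi$ is a fixed smooth function supported in $(-1,1)$, with $0\le\psi\le\psi(0)=1$. Any such choices on the successive blocks give $\Theta\in\mathcal P$, provided
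$$G\le c,\qquad P\ge CG^{1/r}/\varepsilon,\qquad|\kappa_t|\le2^{-r-1}\varepsilon^r.$$

When $y_t\ge\frac14$, the term $\kappa_ty_t+w_t$ can take any value in $[-c_1\Delta,c_1\Delta]$, where $c_1=2^{-r-3}$. With $g=0$ one can therefore force $|e_{t+1}|\ge c_1\Delta$ unless $|e_t|>\frac14$. This proves $F(c\Delta)\ge\frac12$.

For the other claim take $G=5\lambda/h$, which meets the conditions above. In each block, simulate the closed loop with $g=\kappa=w=0$. If $|e_t|>\lambda$ for some $t\in(t_0-P,t_0+1]$, keep this choice. Otherwise,
$$y_t\ge\tfrac14\ \text{ and }\ |\zeta^T\omega_t|\le2\lambda\quad(t_0-P<t<t_0),\qquad|\zeta^T\omega_{t_0}|\ge h-2\lambda\ge h/2.$$
In that case insert the bump. Cancel $g_t\zeta^T\omega_t$ by $\kappa_ty_t+w_t$ for $t<t_0$, which is possible because $2G\lambda=10\lambda^2/h\le c_1\Delta$. The controller sees the same data and applies the same $u_{t_0}$. The output $y_{t_0+1}$ moves by at least $Gh/2>2\lambda$, so $|e_{t_0+1}|>\lambda$. Every block thus contains an error above $\lambda$.

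*Part (c).* Put $\lambda=2J(\pi,y^*)$. As above, $2c_1\Delta\le\lambda\le\frac14$. Repeat the construction with $G=c\Delta/\lambda$, a small $c$ and a large $P$. If the simulated error exceeds $\lambda$ in a block, keep the nominal choice. Otherwise the bump can be hidden until $t_0$. Of the two resulting plants, choose the one whose parameter at $t_0$ is farther from the estimate. The distance is at least $G\|\zeta\|/2$. The first case occurs only finitely often because $\lambda>J$. This proves (c).

*Corollary 1.* For $\delta=\sqrt\Delta$, Proposition 3 gives the peak bound and part (a) gives the frequency bound. By the reverse Fatou lemma,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}e_t^2\le\int_0^{C\sqrt\Delta}2\lambda F(\lambda)\,d\lambda\le C\big(\Delta^2+\varepsilon\Delta^{1-1/(2r)}\big).$$

Conversely, part (b) with $h=\frac12$ and the least permitted $P$ gives $F(\lambda)\ge c\varepsilon\lambda^{-1/r}$ for $\Delta\le\lambda\le c\sqrt\Delta$. Taking $\lambda=c\sqrt\Delta$ gives the lower bound on the peak. The mean square is at least $\lambda^2F(\lambda)$, and the choices $\lambda=c\Delta$ and $\lambda=c\sqrt\Delta$ give its two terms. ∎
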